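\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\TL}{\mathcal T_\Lambda}
\newcommand{\GG}{\mathcal G}
\newcommand{\dmu}{\,{\rm d}\mu}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\qede}{\hspace*{\fill}$\Diamond$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily A sharp $\ell^1$ threshold for Burg entropy attainment\\ under trigonometric moment constraints}
\author{Claude}
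\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We consider the minimization of the Burg entropy over probability densities on the $d$-torus whose Fourier coefficients are prescribed on a finite symmetric set. The minimum is attained whenever the prescribed coefficients at nonzero frequencies have absolute sum at most $1/2$. In every dimension $d\geq3$ this constant is best possible; the classical three-dimensional example, based on Watson's integral, needs a sum above $2.04$. For $d\ge3$ and at most $n$ frequencies, the threshold is $1/2+(\log n)^{-1+o(1)}$. The constant $1/2$ is also the sharp row-sum threshold for size-independent eigenvalue bounds on maximum determinant completions of partial symmetric matrices with unit diagonal.
\end{abstract}

\section{Introduction}

In what follows, $\NN=\{1,2,\ldots\}$, $d\in\NN$, and $\mu$ is Lebesgue measure on $\TT^d:=\RR^d/\ZZ^d$. We write $\|\cdot\|_p$ for the norm of $L^p:=L^p(\TT^d,\mu)$ and $\delta_0$ for the unit mass at the origin. The Fourier coefficients of $x\in L^1$ are $\widehat x(k):=\int x(s)e^{-2\pi\mathrm i\langle k,s\rangle}\dmu(s)$, and likewise for measures. The \emph{Wiener algebra} $A$ consists of the functions for which
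\[
\|x\|_A:=\sum_{k\in\ZZ^d}|\widehat x(k)|<+\infty .
\]
Thus $\|x\|_\infty\le\|x\|_A$ and $\|xy\|_A\le\|x\|_A\|y\|_A$. Convolution on $\ZZ^d$ is written $*$, and inequalities between sequences are meant pointwise. All constants implied by $O(\cdot)$ are absolute.

A \emph{frequency set} is a finite set $\Lambda\subseteq\ZZ^d$ with $0\in\Lambda=-\Lambda$. We put
\[
Px(s):=\sum_{k\in\Lambda}\widehat x(k)e^{2\pi\mathrm i\langle k,s\rangle},
\]
and let $\TL$ be the space of real functions $x$ with $Px=x$. By \emph{data} we mean a pair $(\Lambda,h)$ with $h\in\TL$ and $\widehat h(0)=0$.

Let $\phi(t):=-\log t$ for $t>0$ and $\phi(t):=+\infty$ otherwise. The integral function $I_\phi(x):=\int\phi(x(s))\dmu(s)$ is the \emph{Burg entropy}. Our subject is the problem
\[
(B_{\Lambda,h})\qquad\qquad \inf\big\{I_\phi(x)\mid x\in L^1\text{ real},\ Px=1+h\big\}.
\]
A \emph{solution} is a feasible point at which $I_\phi$ is finite and minimal. If $\|h\|_A<1$, then $1+h$ is a positive feasible point and the infimum is finite, so only attainment is in question.

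Borwein and Yao \cite{BY}, extending Borwein and Lewis \cite{BL94}, proved that a closed strictly convex integrand with everywhere differentiable conjugate gives a strongly rotund integral function. Its moment problems then have solutions whenever their values are finite. The Burg entropy falls outside that theorem, and \cite[Section~5]{BY} shows that attainment can be lost, using the following example from \cite{BL93}. Let $d=3$, let $e_1,e_2,e_3$ be the unit vectors, and take
\[
\Lambda=\{0,\pm e_1,\pm e_2,\pm e_3\},\qquad h(s)=2\alpha\sum_{i=1}^3\cos2\pi s_i,\qquad 0\le\alpha<1.
\]
There is a solution exactly when $\alpha\le\overline\alpha=0.3405\ldots$, a number given by Watson's integral. (Only cosine moments are prescribed there. For even $h$, symmetrization shows that this makes no difference.) So attainment fails in this example once $\|h\|_A>6\overline\alpha=2.043\ldots$. In dimension $d$ the corresponding number is $2d$ times the return probability of the simple random walk on $\ZZ^d$, which always exceeds~$1$.

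We determine how small the moments can be in such a counterexample. Set
\[
r_d(n):=\inf\big\{\|h\|_A\mid (\Lambda,h)\text{ are data on }\TT^d,\ |\Lambda|\le n,\ (B_{\Lambda,h})\text{ has no solution}\big\}.
\]

\begin{theorem}[Main result]\label{t:main}
\leavevmode
\begin{enumerate}
\item[\rm(i)] In every dimension, $(B_{\Lambda,h})$ has a solution for all data with $\|h\|_A\le\frac12$.
\item[\rm(ii)] There are absolute constants $c_1,c_2,n_0>0$ such that
\[
\frac12+\frac{c_1}{\log n}\ \le\ r_d(n)\ \le\ \frac12+\frac{c_2(\log\log n)^2}{\log n},\qquad\forall d\geq3,\ \forall n\ge n_0.
\]
In particular, the constant in {\rm(i)} is best possible for each $d\geq3$.
\end{enumerate}
\end{theorem}

Hence, for $d\ge3$, the least number of frequencies in a counterexample with $\|h\|_A\le\frac12+\varepsilon$ is $\exp(\varepsilon^{-1+o(1)})$ as $\varepsilon\downarrow0$. We do not know whether the factor $(\log\log n)^2$ is needed.

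The qualitative theory of $(B_{\Lambda,h})$ is well understood; see Lang and McClellan \cite{LM}, Borwein and Lewis \cite{BL93}, and Ringh, Karlsson and Lindquist \cite[Theorem~2.1 and Corollary~2.3]{RKL}. If some feasible density is positive almost everywhere, there is a solution for $d\le2$. For $d\geq3$ there is an optimal measure, which may have a singular part. A routine contraction argument in $A$ gives attainment below some absolute radius, but to our knowledge neither the exact radius nor its dependence on $n$ has been determined. The finite analogue of $(B_{\Lambda,h})$ is maximum determinant completion \cite{Dem,GJSW}. For that problem Fattahi and Sojoudi \cite{FS} bound the completed entries, with constants that depend on the pattern of prescribed entries. Our bounds are independent of the pattern.

Several classical ideas enter the proofs. The recursion in Section~\ref{ss:rec}, and the use of logarithms there, are modelled on Wiener--Hopf factorization as treated by Spitzer \cite{Spi} and Baxter \cite{Bax}, although the range of our projection $P$ is not an algebra. Lacunary sums are a standard means of transferring properties of power series to $A$; see \cite[Chapters~5 and~6]{Rud}. Section~\ref{s:low} uses a discrete analogue of Hamilton's gradient estimate for the heat equation \cite{Ham}, and conjugation by weights in the manner of Combes and Thomas \cite{CT}.

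\subsection{Organization of the paper}

Section~\ref{s:pre} contains an optimality test and a recursion for the solution. Theorem~\ref{t:main}(i) is proved in Section~\ref{s:half}. The counterexamples that give the upper bound in Theorem~\ref{t:main}(ii) are built in Section~\ref{s:cat}, and the lower bound is proved in Section~\ref{s:low}. Section~\ref{s:app} treats low dimensions, the integrand $-\log\det$, and matrix completion.

\section{Preliminary results}\label{s:pre}

\begin{fact}[Catalan numbers]\label{f:cat}\emph{(See \cite[Chapter~1]{Sta}.)}
The numbers $C_j:=\frac1{j+1}\binom{2j}{j}$ satisfy
\[
\sum_{j\geq1}C_{j-1}y^j=\frac{1-\sqrt{1-4y}}2,\qquad |y|\le\tfrac14 .
\]
\end{fact}

The definition also shows that $C_j/C_{j-1}=(4j-2)/(j+1)$ increases with $j$, and that
\begin{equation}\label{e:catlow}
C_{m-1}\geq\frac{4^{m-1}}{m(2m-1)}\geq\frac{4^m}{8m^2},\qquad\forall m\in\NN.
\end{equation}

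\begin{fact}\label{f:dem}\emph{(See \cite{Dem,GJSW}.)}
Let $\Omega\subseteq\{1,\ldots,n\}^2$ be symmetric and contain the diagonal. Let $X$ be a positive definite $n\times n$ matrix whose inverse vanishes off $\Omega$. Then $X$ is the unique maximizer of the determinant among the positive definite matrices that agree with $X$ on $\Omega$.
\end{fact}

The next lemma is a special case of known duality results \cite{BL93,RKL}. We include a direct proof.

\begin{lemma}\label{l:test}
Let $(\Lambda,h)$ be data, and let $Q\in\TL$ satisfy $Q\geq0$ and $1/Q\in L^1$.
\begin{enumerate}
\item[\rm(i)] If $P(1/Q)=1+h$, then $1/Q$ is the unique solution of $(B_{\Lambda,h})$.
\item[\rm(ii)] If $Q(0)=0$ and $P(1/Q+\varepsilon\delta_0)=1+h$ for some $\varepsilon>0$, then $(B_{\Lambda,h})$ has finite value and no solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $Q$ is bounded and $1/Q\in L^1$, the number $I_\phi(1/Q)$ is finite. Let $x$ be feasible with $I_\phi(x)<+\infty$. The integral $\int Qx\dmu$ depends only on $Px$, so in both cases it equals $1$. Hence
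\begin{equation}\label{e:gap}
I_\phi(x)-I_\phi(1/Q)=\int\big(Qx-1-\log(Qx)\big)\dmu\geq0,
\end{equation}
with equality only for $x=1/Q$. This proves (i).

In case (ii), let $K_j\geq0$ be the Fej\'er kernels on $\TT^d$, and set
\[
x_j:=1/Q+\varepsilon K_j+\varepsilon P(\delta_0-K_j).
\]
Then $x_j$ is feasible. The last term tends uniformly to $0$ and $1/Q$ is bounded away from $0$, so $x_j\geq(1-o(1))/Q$ uniformly. By \eqref{e:gap}, the value is therefore $I_\phi(1/Q)$, and only $1/Q$ could attain it. But $\int(1/Q)\dmu=1-\varepsilon$, so $1/Q$ is not feasible.
\end{proof}

\subsection{A recursion and its majorants}\label{ss:rec}

Let $(\Lambda,h)$ be data. Define real trigonometric polynomials by $u_1:=-h$, $v_1:=h$ and
\begin{equation}\label{e:rec}
u_j:=-P\sum_{i=1}^{j-1}u_iv_{j-i},\qquad v_j:=-(\Id-P)\sum_{i=1}^{j-1}u_iv_{j-i},\qquad j\geq2.
\end{equation}
Then $Pu_j=u_j$ for all $j$, and $Pv_j=0$ for $j\geq2$. As formal power series in $z$,
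\begin{equation}\label{e:formal}
\Big(1+\sum_{j\ge1} z^ju_j\Big)\Big(1+\sum_{j\ge1} z^jv_j\Big)=1.
\end{equation}
Define nonnegative sequences on $\ZZ^d$ by $a_1:=b_1:=|\widehat h|$ and
\begin{equation}\label{e:maj}
a_j:=1_\Lambda\sum_{i=1}^{j-1}a_i*b_{j-i},\qquad b_j:=1_{\ZZ^d\setminus\Lambda}\sum_{i=1}^{j-1}a_i*b_{j-i},\qquad j\geq2.
\end{equation}
By induction, $|\widehat{u_j}|\le a_j$ and $|\widehat{v_j}|\le b_j$. The total masses $\alpha_j:=\sum_ka_j(k)$ and $\beta_j:=\sum_kb_j(k)$ satisfy
\begin{equation}\label{e:mass}
\alpha_1=\beta_1=\|h\|_A,\qquad \alpha_j+\beta_j=\sum_{i=1}^{j-1}\alpha_i\beta_{j-i},\quad j\geq2.
\end{equation}

\begin{lemma}\label{l:maj}
Suppose that $\rho:=\|h\|_A\le\frac12$, and set $\kappa:=\rho/(1-\rho)\le1$. Then the following hold.
\begin{enumerate}
\item[\rm(i)] $\sum_j\alpha_j\le\kappa$ and $\sum_j\beta_j\le\kappa$.
\item[\rm(ii)] $a_j+b_j\le(2|\widehat h|)^{*j}/j$ for every $j\in\NN$.
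\item[\rm(iii)] If $\rho=\frac12$, then $\big(\sum_{j>L}\alpha_j\big)\big(\sum_{j>L}\beta_j\big)\le4/L$ for every $L\in\NN$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Let $U_J:=\sum_{j\le J}\alpha_j$ and $V_J:=\sum_{j\le J}\beta_j$. Then $V_1=\rho\le\kappa$. By \eqref{e:mass}, we have $U_{J+1}+V_{J+1}\le2\rho+U_JV_J$. Since $U_{J+1}\geq U_J\geq\rho$, the inequality $V_J\le\kappa$ implies
\[
V_{J+1}\le2\rho-U_J(1-V_J)\le2\rho-\rho(1-\kappa)=\kappa.
\]
The argument for $U_J$ is symmetric.

(ii): Consider the formal series $a:=\sum z^ja_j$ and $b:=\sum z^jb_j$ over the commutative algebra $\ell^1(\ZZ^d)$, whose unit we write as $1$. By \eqref{e:maj}, $(1-a)*(1-b)=1-2z|\widehat h|$. Taking formal logarithms gives
\[
\sum_{i\geq1}\frac{a^{*i}+b^{*i}}i=\sum_{j\geq1}z^j\frac{(2|\widehat h|)^{*j}}j .
\]
All terms have nonnegative coefficients, so we may discard those with $i\geq2$.

(iii): Let $z:=1-1/L$. By (i) and \eqref{e:mass},
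\[
\Big(1-\sum_j\alpha_jz^j\Big)\Big(1-\sum_j\beta_jz^j\Big)=1-z=\frac1L .
\]
Since $z^j\le\frac12$ for $j>L$, the first factor is at least $\sum_j\alpha_j(1-z^j)\geq\frac12\sum_{j>L}\alpha_j$. The second factor is treated in the same way.
\end{proof}

\section{Attainment for small moments}\label{s:half}

\begin{theorem}\label{t:half}
Let $(\Lambda,h)$ be data with $\|h\|_A\le\rho\le\frac12$. Then $(B_{\Lambda,h})$ has a unique solution $x$, and
\[
\|x-1\|_A\le\frac\rho{1-\rho},\qquad 1-\rho\le x\le\frac1{1-\rho}.
\]
\end{theorem}

\begin{proof}
We may take $\rho=\|h\|_A$. By Lemma~\ref{l:maj}(i), the series $Q:=1+\sum u_j$ and $x:=1+\sum v_j$ converge absolutely in $A$, and both $\|Q-1\|_A$ and $\|x-1\|_A$ are at most $\kappa\le1$. So $Q$ and $x$ take values in $[0,1+\kappa]=[0,1/(1-\rho)]$. By \eqref{e:formal}, $Qx=1$, whence $x\geq1-\rho$. Finally $Q\in\TL$ and $Px=1+h$, so Lemma~\ref{l:test}(i) applies.
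\end{proof}

\begin{remark}
Even for $\rho=\frac12$ the solution lies between $\frac12$ and $2$. The loss of attainment above $\frac12$ is therefore not preceded by any blow-up of these bounds. \qede
\end{remark}

\section{Catalan numbers and nonattainment}\label{s:cat}

To show that Theorem~\ref{t:half} is sharp, we need data for which there is almost no cancellation in \eqref{e:rec}. We begin with a model in one variable $t$, in which $h=t$ and $P$ keeps the first power and the even powers. The function
\[
F(t):=\frac{1+\sqrt{1+4t^2}}2
\]
satisfies $F^2-F=t^2$, and hence
\begin{equation}\label{e:model}
\big(F(t)-t\big)\Big(1+\frac t{F(t)}\Big)=1.
\end{equation}
As $F$ is even, this is the factorization \eqref{e:formal} for the model. Both factors are smooth and positive on $\RR$, but their Taylor series have radius of convergence $\frac12$. By Fact~\ref{f:cat}, the first factor has the Taylor polynomials
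\[
q_m(t):=1-t+\sum_{j=1}^m(-1)^{j-1}C_{j-1}t^{2j},\qquad m\in\NN.
\]

\begin{lemma}\label{l:q}
The following hold.
\begin{enumerate}
\item[\rm(i)] The nonconstant coefficients of $t\mapsto q_m(t/2)$ have absolute sum less than $1$. The Taylor coefficients $f_j$ of $1/q_m$ at $0$ satisfy
\[
f_0=f_1=1,\qquad f_2=f_4=\cdots=f_{2m}=0,\qquad|f_j|\le2^j\quad\forall j.
\]
\item[\rm(ii)] If $m\geq4$ is even, then $q_m$ has a zero $t_m\in\left]\frac12,1\right]$ such that $(2t_m)^m\le4m$ and $q_m(t_m\xi)\geq(1-\xi)/20$ for all $\xi\in[-1,1]$.
\item[\rm(iii)] If $m$ is odd, then $q_m\geq\frac12$ on $\RR$, and $q_m(t)\geq(2t)^{2m}/(16m^2)$ for $t\in\left]0,1\right]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): By Fact~\ref{f:cat}, the absolute sum is less than $\frac12+\sum_{j\geq1}C_{j-1}4^{-j}=1$. Comparing coefficients in $q_m(t/2)\sum_jf_j2^{-j}t^j=1$, we get $|f_j|2^{-j}\le1$ by induction. By \eqref{e:model}, the Taylor series of $1/q_m$ and of $1+t/F(t)$ agree up to degree $2m+1$. The remaining claims follow because $t/F(t)$ is odd and $F(0)=1$.

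We prepare (ii) and (iii) together. Write $F(t)=\Phi(t^2)$ with $\Phi(y):=(1+\sqrt{1+4y})/2$. Taylor's formula gives
\begin{equation}\label{e:taylor}
q_m(t)=F(t)-t-\frac1{m!}\int_0^{t^2}\Phi^{(m+1)}(y)(t^2-y)^m\,{\rm d}y,
\end{equation}
and $\Phi^{(m+1)}$ has the sign $(-1)^m$ on $\left[0,+\infty\right[$. For $t>0$, the numbers $T_j:=C_{j-1}t^{2j}$ have increasing successive ratios, so
\begin{equation}\label{e:conv}
2T_j\le T_{j-1}+T_{j+1},\qquad j\geq2.
\end{equation}

(ii): Applying \eqref{e:conv} for $j=3,5,\ldots,m-1$, we obtain
\[
q_m(t)\le1-t+t^2-\tfrac12T_2-\tfrac12T_m\le1-\tfrac12C_{m-1}t^{2m},\qquad0<t\le1.
\]
So $q_m\le0$ at the point $(2/C_{m-1})^{1/(2m)}$, which is at most $1$. By (i), $q_m>0$ on $[0,\frac12]$. The least positive zero $t_m$ therefore lies in $\left]\frac12,1\right]$, and \eqref{e:catlow} gives $(2t_m)^{2m}\le16m^2$.

Since $m$ is even, the integral in \eqref{e:taylor} is nondecreasing in $t\geq0$. Thus
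\[
q_m'(t)\le F'(t)-1\le\tfrac2{\sqrt5}-1<-\tfrac1{10},\qquad0\le t\le1.
\]
Hence $q_m(t)\geq(t_m-t)/10$ on $[0,t_m]$. The same inequality holds on $[-t_m,0]$, where $q_m(t)=q_m(|t|)+2|t|$. Now put $t=t_m\xi$ and use $t_m>\frac12$.

(iii): By \eqref{e:taylor}, $q_m(t)\geq F(t)-t\geq\frac12$. Applying \eqref{e:conv} for $j=2,4,\ldots,m-1$ gives $q_m(t)\geq1-t+\frac12T_m$ for $t>0$, and we conclude by \eqref{e:catlow}.
\end{proof}

We now carry the model over to $\TT^d$, where $d\geq3$. Given $m,N\in\NN$, set $R:=32m+1$ and
\[
\Gamma:=\{R^le_i\mid1\le l\le N,\ 1\le i\le3\},\qquad\omega(s):=\frac1{3N}\sum_{\gamma\in\Gamma}\cos2\pi\langle\gamma,s\rangle.
\]
Then $\|\omega\|_A=\omega(0)=1$. The sequence $\widehat{\omega^j}$ is the law of a sum of $j$ independent steps, each uniformly distributed on the $6N$ points of $\Gamma\cup(-\Gamma)$.

An integer relation $\sum n_\gamma\gamma=0$ with all $|n_\gamma|\le32m$ is trivial, since otherwise the lowest nonzero coefficient in some coordinate would be divisible by $R$. So a vector $\sum n_\gamma\gamma$ with $\sum|n_\gamma|\le8m$ has only one such representation, and we call $\sum|n_\gamma|$ its \emph{length}. Let
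\begin{equation}\label{e:Lambda}
\Lambda:=\big\{k\in\ZZ^d\mid k\text{ has length }0,1,2,4,6,\ldots,2m\big\}.
\end{equation}
This is a frequency set, and $|\Lambda|\le(6N+1)^{2m}\le(7N)^{2m}$.

\begin{lemma}\label{l:transfer}
Let $d\ge3$, $m\in\NN$, $N\geq252m^2$ and $t\in[\frac12,1]$. Suppose that $q_m(t\xi)\geq(1-\xi)/20$ for all $\xi\in[-1,1]$. Then $Q:=q_m(t\omega)$ is a nonnegative element of $\TL$, $1/Q\in L^1$, and
\[
\big\|P(1/Q)-1-t\omega\big\|_A=O\Big(\frac{m^3(2t)^{10m}}N\Big).
\]
\end{lemma}

\begin{proof}
For $j\le m$, a sum of $2j$ steps has even length at most $2j$. Hence $Q\in\TL$. The hypothesis gives $Q\geq(1-\omega)/20\geq0$.

We first estimate two integrals. Let $\omega_0(s):=\frac13\sum_{i=1}^3\cos2\pi s_i$. Since $|s|^{-8/3}$ is locally integrable on $\RR^3$, the absolute constant $W:=\|1/(1-\omega_0)\|_{4/3}$ is finite. By convexity,
\[
\frac1{1-\omega(s)}\le\frac1N\sum_{l=1}^N\frac1{1-\omega_0(R^ls)}.
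\]
The maps $s\mapsto R^ls$ preserve $\mu$, so
\begin{equation}\label{e:watson}
\|1/(1-\omega)\|_{4/3}\le W.
\end{equation}
In particular $1/Q\in L^1$. Next, $32m$ steps add up to $0$ only if they split into opposite pairs. There are at most $(32m)^{16m}$ pairings, and a given one consists of opposite pairs with probability $(6N)^{-16m}$. Thus $\int\omega^{32m}\dmu\le(6m/N)^{16m}$, that is,
\begin{equation}\label{e:return}
\|\omega^{8m}\|_4\le(6m/N)^{4m}.
\end{equation}

Set $q(\xi):=q_m(t\xi)$ and $G(\xi):=\sum_{j<8m}f_jt^j\xi^j$. By Lemma~\ref{l:q}(i), the coefficients of $q$ have absolute sum at most $2(2t)^{2m}$, and those of $G$ at most $8m(2t)^{8m}$. The polynomial $1-qG$ is divisible by $\xi^{8m}$, and its coefficients have absolute sum at most $16m(2t)^{10m}$. Therefore
\[
\Big|\frac1{q(\xi)}-G(\xi)\Big|\le320m(2t)^{10m}\frac{\xi^{8m}}{1-\xi},\qquad-1\le\xi<1.
\]
We have $\|Pf\|_A\le|\Lambda|\,\|f\|_1$ for every $f\in L^1$. So H\"older's inequality, \eqref{e:watson} and \eqref{e:return} give
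\begin{equation}\label{e:rem}
\big\|P\big(1/Q-G(\omega)\big)\big\|_A\le320Wm(2t)^{10m}\Big(\frac{252m^2}N\Big)^{2m}=O\Big(\frac{m^3(2t)^{10m}}N\Big).
\end{equation}

Finally, let $2\le j<8m$ with $f_j\neq0$. By Lemma~\ref{l:q}(i), $j$ is not one of the lengths in \eqref{e:Lambda}. A sum of $j$ steps can then lie in $\Lambda$ only if two of the steps are opposite. Hence $\|P(\omega^j)\|_A\le\binom j2/(6N)\le6m^2/N$, and
\[
\big\|PG(\omega)-1-t\omega\big\|_A\le8m(2t)^{8m}\cdot\frac{6m^2}N.
\]
Together with \eqref{e:rem}, this proves the lemma.
\end{proof}

\begin{theorem}[Nonattainment]\label{t:non}
There is an absolute constant $m_0$ with the following property. For every $d\geq3$ and every even $m\geq m_0$ there are data $(\Lambda,h)$ on $\TT^d$, with $h$ even,
\[
|\Lambda|\le m^{30m}\qquad\text{and}\qquad\|h\|_A\le\frac12+\frac{\log m}m,
\]
such that $(B_{\Lambda,h})$ has finite value and no solution.
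\end{theorem}

\begin{proof}
Take $N:=m^{14}$, let $\Lambda$ be as in \eqref{e:Lambda}, and set $Q:=q_m(t_m\omega)$. Then $|\Lambda|\le m^{30m}$ for $m\geq7$, and $Q(0)=q_m(t_m)=0$. Since $(2t_m)^{10m}\le(4m)^{10}$, Lemma~\ref{l:q}(ii) and Lemma~\ref{l:transfer} yield
\begin{equation}\label{e:close}
\|P(1/Q)-1-t_m\omega\|_A=O(1/m).
\end{equation}
Let $\varepsilon:=1/(m|\Lambda|)$, so that $\|\varepsilon P\delta_0\|_A=1/m$. The measure $1/Q+\varepsilon\delta_0$ has total mass $\lambda=1+O(1/m)$. Define $h$ by
\[
1+h:=\lambda^{-1}P(1/Q+\varepsilon\delta_0).
\]
By Lemma~\ref{l:test}(ii), applied to $\lambda Q$ and $\varepsilon/\lambda$, the problem has finite value and no solution. By \eqref{e:close}, $\|h-t_m\omega\|_A=O(1/m)$. Hence
\[
\|h\|_A\le\tfrac12(4m)^{1/m}+O(1/m)=\frac12+\frac{\log m}{2m}+O(1/m),
\]
which gives the stated bound for large $m$.
\end{proof}

For large $n$, let $m$ be the largest even integer not exceeding $\log n/(30\log\log n)$. Then $m^{30m}\le n$, and Theorem~\ref{t:non} gives the upper bound in Theorem~\ref{t:main}(ii).

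\begin{remark}
In these examples $\max_k|\widehat h(k)|=O(1/m)$ and $\|h\|_A\le1$. So $\widehat h\to0$ in $\ell^p$ for every $p>1$. For $d\geq3$, therefore, $\ell^1$ is the only $\ell^p$ norm in which smallness of the moments forces attainment for all frequency sets. \qede
\end{remark}

\section{A lower bound for the number of moments}\label{s:low}

For $\|h\|_A>\frac12$ the series of Section~\ref{s:half} may diverge. We shall truncate them at an order comparable to $\log n$ and correct the error by a fixed point argument. The linearized equation is well conditioned in $L^2$, while the nonlinear terms must be controlled in $A$. We first construct a norm that serves both purposes.

Let $n\geq3$ and $|\Lambda|\le n$. Let $p$ be a finitely supported probability on $\ZZ^d$, and let $\gamma\in\left]0,1\right]$. Set
\[
\tau:=4\gamma^{-2}\log n,\qquad\nu:=e^{-\tau}\sum_{i\geq0}\frac{\tau^i}{i!}\,p^{*i},
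\]
\[
\GG:=\big\{\sigma*\nu+\tfrac1n\mid\sigma\text{ is a probability on }\ZZ^d\big\}.
\]
The set $\GG$ is convex and translation invariant. Each $g\in\GG$ satisfies $1/n\le g\le2$ and $\sum_{k\in\Lambda}g(k)\le2$.

\begin{lemma}\label{l:slow}
For all $g\in\GG$, $j\in\NN$ and $k\in\ZZ^d$,
\[
\Delta_j(k):=\sum_{l\in\ZZ^d}p^{*j}(l)\,|g(k-l)-g(k)|\le\big((1+\gamma)^j-1\big)g(k).
\]
\end{lemma}

\begin{proof}
Let $Y_l$, for $l$ in the support of $p$, be independent Poisson variables with means $\tau p(l)$. Then $Z:=\sum_lY_l\,l$ has law $\nu$, and $\EE[Y_l1_{\{Z=k\}}]=\tau p(l)\nu(k-l)$. Fix $k$. For a suitable choice of signs, the variable $S:=\tau^{-1}\sum_l\pm(Y_l-\tau p(l))$ therefore satisfies
\[
\sum_lp(l)\,|\nu(k-l)-\nu(k)|=\EE[S1_{\{Z=k\}}]\le\gamma\nu(k)+\EE(S-\gamma)_+.
\]
For $0<\lambda\le1$ we have $e^{\pm\lambda}-1\mp\lambda\le\lambda^2$, so $\EE e^{\lambda\tau S}\le e^{\tau\lambda^2}$. With $\lambda:=\gamma/2$ this gives
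\[
\EE(S-\gamma)_+\le\frac{\EE e^{\lambda\tau(S-\gamma)}}{\lambda\tau}\le\frac2{\gamma\tau}e^{-\tau\gamma^2/4}=\frac\gamma{2n\log n}\le\frac\gamma n.
\]
This proves the case $j=1$ for $g=\nu+1/n$. Averaging over translates proves it for every $g\in\GG$. In particular $p*g\le(1+\gamma)g$. The triangle inequality gives $\Delta_{j+1}\le p*\Delta_j+\Delta_1$, and the lemma follows by induction.
\end{proof}

We work in the complex space $L^2$. For $g\in\GG$, define the bounded invertible operator $D_g$ by $\widehat{D_gf}:=g^{-1/2}\widehat f$. It commutes with $P$. Set
\[
\|f\|_g:=\|D_gf\|_2,\qquad\tn f:=\inf_{g\in\GG}\|f\|_g.
\]
We write $M_w$ for multiplication by $w$, and $\|\cdot\|$ for the operator norm on $L^2$.

\begin{lemma}\label{l:norm}
The function $\tn\cdot$ is an equivalent norm on $L^2$, and the following hold.
\begin{enumerate}
\item[\rm(i)] $\tn{Pf}\le\tn f$, $\|Pf\|_A\le2\tn f$ and $\tn{wf}\le\|w\|_A\tn f$ for all $f\in L^2$ and $w\in A$.
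\item[\rm(ii)] If $J\geq2\tau$ is an integer and $|\widehat r|\le\frac2J\sum_{J<i\le2J}p^{*i}$, then $\tn r^2\le12\|r\|_A$.
\item[\rm(iii)] If $L\in\NN$ and $|\widehat w|\le\sum_{j=0}^Lp^{*j}$, then
\[
\|D_gM_wD_g^{-1}-M_w\|\le L\sqrt{(1+\gamma)^L-1},\qquad\forall g\in\GG.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly $\tn\cdot$ is absolutely homogeneous, and $\|f\|_2/\sqrt2\le\tn f\le\sqrt n\,\|f\|_2$. Suppose that $\|f_i\|_{g_i}\le\lambda_i$ with $\lambda_i>0$ for $i=1,2$. Put $g:=(\lambda_1g_1+\lambda_2g_2)/(\lambda_1+\lambda_2)\in\GG$. By the Cauchy--Schwarz inequality,
\[
\frac{|\widehat{f_1}+\widehat{f_2}|^2}{\lambda_1g_1+\lambda_2g_2}\le\frac{|\widehat{f_1}|^2}{\lambda_1g_1}+\frac{|\widehat{f_2}|^2}{\lambda_2g_2}.
\]
Summing over $\ZZ^d$ gives $\|f_1+f_2\|_g\le\lambda_1+\lambda_2$. So $\tn\cdot$ is a norm.

(i): The first inequality is immediate. The second follows from the Cauchy--Schwarz inequality and $\sum_\Lambda g\le2$. Since $\GG$ is translation invariant, multiplication by a character preserves $\tn\cdot$. Expanding $w$ in its Fourier series gives the third.

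(ii): Take $\sigma:=(2J+1)^{-1}\sum_{i=0}^{2J}p^{*i}$ and $g:=\sigma*\nu+1/n$. Let $Y$ be a Poisson variable with mean $\tau$. For $J<i\le2J$, the power $p^{*i}$ occurs in the expansion of $\sigma*\nu$ with coefficient $\Pr(Y\le i)/(2J+1)$. By Markov's inequality this is at least $1/(6J)$. Hence $|\widehat r|\le12g$, and $\|r\|_g^2\le12\|r\|_A$.

(iii): For $f\in L^2$, the $k$th Fourier coefficient of $(D_gM_wD_g^{-1}-M_w)f$ has modulus at most $\sum_{j=1}^L\zeta_j(k)$, where
\[
\zeta_j(k):=\sum_lp^{*j}(l)\,\Big|\sqrt{g(k-l)/g(k)}-1\Big|\,|\widehat f(k-l)|.
\]
Since $(\sqrt t-1)^2\le|t-1|$ for $t\geq0$, the Cauchy--Schwarz inequality and Lemma~\ref{l:slow} give
\[
\zeta_j(k)^2\le\big((1+\gamma)^j-1\big)\sum_lp^{*j}(l)\,|\widehat f(k-l)|^2.
\]
So $\zeta_j$ has $\ell^2$ norm at most $\sqrt{(1+\gamma)^L-1}\,\|f\|_2$. Now sum over $j$.
\end{proof}

The next theorem gives the lower bound in Theorem~\ref{t:main}(ii), and so completes the proof of the main result.

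\begin{theorem}\label{t:low}
There is an absolute constant $c_1>0$ with the following property. Let $n\geq3$, and let $(\Lambda,h)$ be data in any dimension with $|\Lambda|\le n$ and $\|h\|_A\le\frac12+c_1/\log n$. Then $(B_{\Lambda,h})$ has a unique solution $x$, and $\frac14\le x\le4$.
\end{theorem}

\begin{proof}
By Theorem~\ref{t:half}, it is enough to treat the data $(\Lambda,zh)$, where now
\[
\|h\|_A=\tfrac12\qquad\text{and}\qquad1\le z\le1+2c_1/\log n.
\]
We use the recursion of Section~\ref{ss:rec} for $(\Lambda,h)$. Let $\eta>0$ be an absolute constant, small enough for the estimates below. Set $L:=\lceil4/\eta^2\rceil$, and fix $\gamma\in\left]0,1\right]$, depending only on $\eta$, with $L\sqrt{(1+\gamma)^L-1}\le\eta$. We use the norm $\tn\cdot$ built from this $\gamma$ and the probability $p:=2|\widehat h|$.

\emph{Step 1: an approximate solution.} By Lemma~\ref{l:maj}(i), $\sum_j(\alpha_j+\beta_j)\le2$. So one of the integers $J=2^i(L+\lceil2\tau\rceil)$ with $1\le i\le\lceil2/\eta\rceil$ satisfies
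\begin{equation}\label{e:pigeon}
\sum_{J/2<j\le J}(\alpha_j+\beta_j)\le\eta.
\end{equation}
The ratio $J/\log n$ is bounded in terms of $\eta$ alone. We can therefore choose $c_1$, depending only on $\eta$, so that $z^{2J}\le1+\eta$. Set
\[
Q_0:=1+\sum_{j\le J}z^ju_j,\qquad x_0:=1+\sum_{j\le J}z^jv_j.
\]
Then $Q_0\in\TL$ and $Px_0=1+zh$. By \eqref{e:formal},
\[
Q_0x_0=1+r,\qquad\text{where}\quad r:=\sum_{\substack{i,j\le J\\ i+j>J}}z^{i+j}u_iv_j.
\]
Each term of $r$ has $i>J/2$ or $j>J/2$, so \eqref{e:pigeon} gives $\|r\|_A\le2\eta$. By \eqref{e:maj} and Lemma~\ref{l:maj}(ii),
\[
|\widehat r|\le2\sum_{J<i\le2J}(a_i+b_i)\le\frac2J\sum_{J<i\le2J}p^{*i}.
\]
Lemma~\ref{l:norm}(ii) now yields
\begin{equation}\label{e:res}
\tn r\le5\sqrt\eta.
\end{equation}

Both $\|Q_0-1\|_A$ and $\|x_0-1\|_A$ are at most $1+\eta$. So $Q_0$ and $x_0$ take values in $[-\eta,2+\eta]$. Their product is at least $1-2\eta>\eta^2$, so both are positive. The function $y:=1/Q_0=x_0/(1+r)$ therefore satisfies
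\begin{equation}\label{e:y}
\|y\|_A\le3,\qquad\tfrac13\le y\le3,\qquad y=x_0-yr.
\end{equation}

\emph{Step 2: the linearized equation.} We claim that
\begin{equation}\label{e:lin}
\tn{P(y^2f)}\geq\tfrac1{10}\tn f,\qquad\forall f\in\TL.
\end{equation}
We first find $y_0\in A$ such that
\begin{equation}\label{e:y0}
\|y_0-y\|_A=O(\eta)\qquad\text{and}\qquad\|D_gM_{y_0}D_g^{-1}-M_y\|=O(\eta),\quad\forall g\in\GG.
\end{equation}
By Lemma~\ref{l:maj}(iii), at least one of the following two cases occurs.

\emph{Case 1:} $\sum_{j>L}\beta_j\le\eta$. Set $y_0:=1+\sum_{j\le L}v_j$. Then $\|y_0-x_0\|_A\le3\eta$, so $\|y_0-y\|_A\le9\eta$ by \eqref{e:y}. By Lemma~\ref{l:maj}(ii), we may apply Lemma~\ref{l:norm}(iii) to $y_0$. This gives \eqref{e:y0}.

\emph{Case 2:} $\sum_{j>L}\alpha_j\le\eta$. Set $w:=1+\sum_{j\le L}u_j$. In the same way,
\[
\|w-Q_0\|_A\le3\eta\qquad\text{and}\qquad\|D_gM_wD_g^{-1}-M_{Q_0}\|\le4\eta.
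\]
By \eqref{e:y}, the inverses of $Q_0$ in $A$ and of $M_{Q_0}$ on $L^2$ have norm at most $3$. Neumann series then show that $y_0:=1/w$ belongs to $A$ and satisfies \eqref{e:y0}.

By \eqref{e:y0}, $\|D_gM_{y_0^2}D_g^{-1}-M_{y^2}\|=O(\eta)$. Let $f\in\TL$ and $g\in\GG$. Since $PD_gf=D_gf$ and $y^2\geq\frac19$, we have
\[
\|P(y_0^2f)\|_g\,\|f\|_g\geq\operatorname{Re}\big\langle(D_gM_{y_0^2}D_g^{-1})D_gf,\,D_gf\big\rangle\geq\big(\tfrac19-O(\eta)\big)\|f\|_g^2.
\]
Dividing by $\|f\|_g$ and taking the infimum over $g$, we get $\tn{P(y_0^2f)}\geq(\frac19-O(\eta))\tn f$. By Lemma~\ref{l:norm}(i) and \eqref{e:y0}, $\tn{P((y^2-y_0^2)f)}\le O(\eta)\tn f$. This proves \eqref{e:lin}.

\emph{Step 3: the correction.} By \eqref{e:lin}, the map $T\colon f\mapsto P(y^2f)$ is a bijection of the finite-dimensional space $\TL$, and $\tn{T^{-1}f}\le10\tn f$. Let $\theta:=1/2160$ and $\mathcal B:=\{f\in\TL\mid\tn f\le\theta\}$. For $f\in\mathcal B$ we have $\|f\|_A\le2\theta$ and $\|yf\|_A\le6\theta<\frac12$. So
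\[
\Psi(f):=T^{-1}P\Big(\frac{y^3f^2}{1+yf}-yr\Big)
\]
defines a continuous map from $\mathcal B$ to $\TL$. By Lemma~\ref{l:norm}(i), \eqref{e:res} and \eqref{e:y},
\[
\tn{\Psi(f)}\le10\big(108\theta^2+15\sqrt\eta\big)=\tfrac12\theta+150\sqrt\eta\le\theta.
\]
Brouwer's theorem gives $f\in\mathcal B$ with $\Psi(f)=f$. Set $Q:=Q_0+f\in\TL$ and $x:=1/Q=y/(1+yf)$. Then $\frac14\le x\le4$. By \eqref{e:y},
\[
x=x_0-yr-y^2f+\frac{y^3f^2}{1+yf}.
\]
Hence $Px=Px_0-Tf+T\Psi(f)=1+zh$, and Lemma~\ref{l:test}(i) finishes the proof.
\end{proof}

\section{Examples and applications}\label{s:app}

For $d\le2$, solutions exist whenever $\|h\|_A<1$. Nevertheless, both pointwise bounds of Theorem~\ref{t:half} break down just above $\frac12$, in every dimension.

\begin{example}\label{x:unb}
Let $d\in\NN$, $\rho>\frac12$ and $K>1$. There are data on $\TT^d$ with $\|h\|_A<\rho$ whose solution satisfies $x(0)>K$. There are also such data whose solution satisfies $x(0)<1/K$. In both cases $1/x$ is a positive even element of $\TL$.
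\end{example}

\begin{proof}
By Lemma~\ref{l:test}(i), each positive $Q\in\TL$ yields the solution $x:=Q^{-1}/\int Q^{-1}\dmu$ for the data $h:=Px-1$. So it suffices to choose $Q$. We begin with $d=3$.

For the first claim, take $Q$ from the proof of Theorem~\ref{t:non}, with $m$ large, and replace it by $Q+\varepsilon$. As $\varepsilon\downarrow0$, we have $1/(Q+\varepsilon)\to1/Q$ in $L^1$. So $\|h\|_A<\rho$ for small $\varepsilon$, by \eqref{e:close}, while $x(0)\to+\infty$.

For the second claim, fix $t$ with $\frac12<t<\min\{\rho,1\}$. By Lemma~\ref{l:q}(iii), there is an odd $m$ with $q_m(t)>2K$, and Lemma~\ref{l:transfer} applies to $Q:=q_m(t\omega)\geq\frac12$. As $N\to\infty$, we get $\|h\|_A\to t$ and $x(0)\to1/q_m(t)$.

To pass to $d=1$, replace $Q$ by $s\mapsto Q(s,Ms,M^2s)$, where $M\in\NN$, and replace $\Lambda$ by its image under $k\mapsto k_1+Mk_2+M^2k_3$. Any two fixed distinct vectors have distinct images for large $M$. The smooth function $1/Q$ lies in $A$. So, as $M\to\infty$, the Fourier coefficient of the new reciprocal at the image of $k$ tends to $\widehat{1/Q}(k)$. Both strict inequalities therefore persist for large $M$. For general $d$, regard these examples as functions of the first coordinate.
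\end{proof}

Theorem~\ref{t:half} extends to the matrix integrand of \cite[Example~6.7]{BY}. For matrix-valued $h$ we set $\|h\|_A:=\sum_k\|\widehat h(k)\|$, using the spectral norm.

\begin{theorem}\label{t:logdet}
Let $E$ be the space of real symmetric $r\times r$ matrices. Let $\phi(X):=-\log\det X$ if $X\in E$ is positive definite, and $\phi(X):=+\infty$ otherwise. Let $h\colon\TT^d\to E$ satisfy $Ph=h$, $\widehat h(0)=0$ and $\|h\|_A\le\rho\le\frac12$. Then $I_\phi$ has a unique minimizer $x$ on $\{x\in L^1_E\mid Px=\Id+h\}$. The eigenvalues of $x(s)$ lie in $[1-\rho,1/(1-\rho)]$ for every $s$.
\end{theorem}

\begin{proof}
Use \eqref{e:rec} with matrix products, and \eqref{e:maj} with $a_1(k)=b_1(k)=\|\widehat h(k)\|$. A formal power series with constant term $\Id$ has a two-sided inverse, so the factors in \eqref{e:formal} commute. Thus $\sum_iu_iv_{j-i}=\sum_iv_{j-i}u_i$, and by induction all $u_j$ and $v_j$ take values in $E$.

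As in Theorem~\ref{t:half}, we obtain $E$-valued functions $Q=PQ$ and $x=Q^{-1}$ with $Px=\Id+h$, whose eigenvalues lie in $[0,1/(1-\rho)]$. The stated bounds follow. If $\widetilde x$ is feasible with finite entropy, then $\int\tr(Q\widetilde x)\dmu=r$. Hence
\[
I_\phi(\widetilde x)-I_\phi(x)=\int\big(\tr(Q\widetilde x)-r-\log\det(Q\widetilde x)\big)\dmu\geq0,
\]
with equality only for $\widetilde x=x$.
\end{proof}

We finish with finite matrices. Let $\Omega$ be as in Fact~\ref{f:dem}, and let $H$ be a real symmetric $n\times n$ matrix that vanishes on the diagonal and off $\Omega$. Put $\varrho(H):=\max_i\sum_j|H_{ij}|$. If $\varrho(H)<1$, then $\Id+H$ is positive definite. We then write $X(\Omega,H)$ for the positive definite matrix of largest determinant that agrees with $\Id+H$ on $\Omega$.

\begin{theorem}[Maximum determinant completion]\label{t:comp}
\leavevmode
\begin{enumerate}
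\item[\rm(i)] If $\varrho(H)\le\rho\le\frac12$, then the eigenvalues of $X(\Omega,H)$ lie in $[1-\rho,1/(1-\rho)]$.
\item[\rm(ii)] Let $\frac12<\rho<1$. As $n$, $\Omega$ and $H$ vary subject to $\varrho(H)<\rho$, the largest eigenvalue of $X(\Omega,H)$ has supremum $+\infty$, and the smallest has infimum $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Let $P$ now set the entries outside $\Omega$ to zero, and use \eqref{e:rec} with $h=H$. As in Theorem~\ref{t:logdet}, all $u_j$ and $v_j$ are symmetric. Define entrywise majorants $a_j,b_j$ as in \eqref{e:maj}, with $\Omega$ in place of $\Lambda$, matrix products in place of convolutions, and $a_1=b_1=|H|:=(|H_{ij}|)$. Their partial sums $U_J,V_J$ satisfy, entrywise,
\[
U_{J+1}+V_{J+1}\le2|H|+U_JV_J\qquad\text{and}\qquad U_{J+1}\geq U_J\geq|H|.
\]
Let $\kappa:=\rho/(1-\rho)$, and let $\one$ be the vector of ones. If $V_J\one\le\kappa\one$, then
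\[
V_{J+1}\one\le2|H|\one-(1-\kappa)U_J\one\le(1+\kappa)|H|\one\le\kappa\one.
\]
By induction, the row sums of every $V_J$ are at most $\kappa$. Symmetrically, so are the column sums of every $U_J$. Hence $\sum u_j$ and $\sum v_j$ converge absolutely to symmetric matrices of spectral norm at most $\kappa\le1$.

The matrices $Q:=\Id+\sum u_j$ and $X:=\Id+\sum v_j$ are mutually inverse, so both have their eigenvalues in $[1-\rho,1/(1-\rho)]$. Since $PQ=Q$ and $PX=\Id+H$, Fact~\ref{f:dem} gives $X=X(\Omega,H)$.

(ii): Take $\Lambda$ and $x$ from Example~\ref{x:unb} with $d=1$. Define the circulant matrix
\[
X_{kl}:=\frac1n\sum_{j=0}^{n-1}x(j/n)\,e^{-2\pi\mathrm i(k-l)j/n}.
\]
It is real and symmetric because $x$ is even. Its eigenvalues are the positive numbers $x(j/n)$, which include $x(0)$. Its inverse is given by the same formula with $1/x$ in place of $x$, and so vanishes off $\Omega:=\{(k,l)\mid k-l\in\Lambda+n\ZZ\}$.

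By Fact~\ref{f:dem}, $X/X_{11}=X(\Omega,H)$ with $H:=P(X/X_{11})-\Id$. The entries of $X$ are Riemann sums, so $X_{11}\to1$ and $\varrho(H)\to\|h\|_A<\rho$ as $n\to\infty$. Both claims now follow from Example~\ref{x:unb}.
\end{proof}

\end{document}
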